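\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Error-free active learning of a large binary perceptron with $N+1$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A student must infer the $N$ weights $\pm1$ of a binary perceptron, with $N$ odd, from the labels of Ising patterns that she designs one after another. At least $N$ queries are needed in the worst case, and the best earlier guarantee known to us is about $N+\log_2N$. We prove that, for all sufficiently large odd $N$, a deterministic strategy identifies every teacher with at most $N+1$ queries, and all but a vanishing fraction of teachers with at most $N$. We also prove that $N$ queries cannot suffice for every teacher when $N\equiv1\pmod4$ and $N\ge5$. For large $N$ of this form the optimum is therefore exactly $N+1$. The results concern the number of queries only, and the strategy is not claimed to be computationally efficient.
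\end{abstract}

\maketitle

\section{Introduction}

A binary perceptron with weight vector $\bm T\in\{\pm1\}^N$ gives to a pattern $\bm\xi\in\{\pm1\}^N$ the label
\begin{equation}
\sigma(\bm\xi)=\sgn\Bigl(\sum_{i=1}^NT_i\xi_i\Bigr).
\end{equation}
Throughout the paper $N$ is odd, so the overlap $\bm\xi\cdot\bm T$ never vanishes. In the active teacher--student problem $\bm T$ is hidden, and the student chooses each pattern in the light of the earlier labels. Let $Q(N)$ be the least number of queries with which a deterministic student can identify every $\bm T$. There are $2^N$ teachers, so $Q(N)\ge N$.

With random patterns, statistical physics predicts perfect inference at about $1.25N$ examples~\cite{Gyorgyi,Sompolinsky}. Designed or selected patterns have mostly been studied through the generalization error~\cite{Kinzel,Seung,Cui}. Exact identification appears under the name \textsc{Majority} in Ref.~\cite{Hunziker}, where the counting bound is compared with a quantum algorithm. Zhou~\cite{Zhou} proved that $Q(N)\le N+\log_2N$, up to rounding. His student flips a prefix of a pattern, finds by binary search a prefix at which the overlap is $\pm1$, and then reads the weights one by one. He also reported, from simulations with $N\le25$, that bisecting the version space achieves error-free inference with $N$ queries. We know of no later improvement of the upper bound.

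In this work we determine $Q(N)$ to within one query for all large odd $N$, and exactly for half of these sizes.

\begin{theorem}\label{thm}
(a) If $N\equiv1\pmod4$ and $N\ge5$, then $Q(N)\ge N+1$.

(b) For all sufficiently large odd $N$ there is a deterministic strategy that identifies every teacher with at most $N+1$ queries. It identifies all but $o(2^N)$ teachers with at most $N$ queries.

In particular $Q(N)=N+1$ for all sufficiently large $N\equiv1\pmod4$.
\end{theorem}

Part (a) is proved in Section~\ref{sec:limit}. For part (b), about $N$ successive queries must halve the version space so accurately that their total error tends to zero, whatever the answers are. Our tool is a pair of weights whose product is known but whose common orientation is not. We call such a pair a coin. Sections~\ref{sec:coins} and~\ref{sec:batch} show that $o(N)$ coins suffice to finish the inference with negligible loss. Sections~\ref{sec:pivot} and~\ref{sec:accum} produce these coins, also with negligible loss.

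Several neighbouring problems have been studied. Halfspaces with small nonnegative weights can be learned exactly from membership queries~\cite{Uehara,Abasi}. Generalized binary search attains the counting bound up to a constant factor under geometric conditions~\cite{Nowak}. Group testing with selectable thresholds attains it to leading order for sparse vectors~\cite{Tran}, and additive losses for restricted families of questions are the subject of Ref.~\cite{Dagan}.

We borrow some classical ideas. Prefix flipping goes back to Knuth's balanced codes~\cite{Knuth}, and fair bits from unequal pairs to von Neumann~\cite{vN}. Our bookkeeping is a volume argument in the style of Berlekamp~\cite{Berlekamp}. Lemma~\ref{lem:read} is a form of interval coding~\cite{GM}. Section~\ref{sec:pivot} combines Zhou's search with posterior bisection~\cite{Horstein} and the Bhattacharyya affinity~\cite{Bhatt}.

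\section{Limits of version space bisection}
\label{sec:limit}

Let $\PP$ be the uniform law of $\bm T$, and let $\Sigma$ be the version space after $t$ queries, that is, the set of candidates that agree with all the answers. Its \emph{load} is
\begin{equation}
2^t\,\PP(\Sigma)=2^{t-N}|\Sigma| .
\end{equation}
The load starts at $1$. Each query multiplies it by twice the conditional probability of the answer. A query is \emph{fair} if both answers have probability exactly $1/2$. A strategy that always finishes within $N$ queries must keep the load at most $1$ on every branch, so all its queries must be fair.

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Let $c(d)=\EE[\sigma(\bm\xi)\sigma(\bm\xi')]$ for patterns at Hamming distance $d$. The four pairs of answers have probabilities $(1\pm c(d))/4$, so a fair second query needs $c(d)=0$.

Let $z$ be a random sign, and let $A$ and $B$ be sums of $N-1-d$ and $d$ further independent signs. Since $A\pm B$ are even,
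\begin{align}
c(d)-c(d+1)&=\EE\bigl[\sgn(A+B+z)\bigl(\sgn(A-B+z)-\sgn(A-B-z)\bigr)\bigr]\nonumber\\
&=2\,\PP(A=B=0)\ge0 .
\end{align}
Also $c(N-d)=-c(d)$. At $d_0=(N-1)/2$ this gives $c(d_0)=-c(d_0+1)=\PP(A=B=0)$, which is positive because $d_0$ is even. Hence $c(d)>0$ for $d\le d_0$ and $c(d)<0$ for $d>d_0$.
\end{proof}

To prove part (b) we keep the load at most $1+o(1)$. From now on $N$ is large, $\log$ means $\log_2$, and ``polylog'' means at most a fixed power of $\log N$. All estimates are uniform over the answers. Roundings that do not matter are omitted. We put
\[
\gamma=10^{-4},\qquad \eta=N^{-10}.
\]
We also use other finite measures on candidates. The load of such a measure is $2^t$ times the surviving mass, and probabilities refer to the normalized surviving measure.

\section{Inference with coins}
\label{sec:coins}

A \emph{pivot} is a pattern $\bm\xi$ with $|\bm\xi\cdot\bm T|=1$ for every surviving candidate. Given a pivot, put $x_i=\xi_iT_i$ and $b_i=(1+x_i)/2$, and write $x(S)$ and $b(S)$ for the sums over a set $S$ of coordinates. Flipping the pivot on a set $S$ of odd size gives the label $-\sgn x(S)$.

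The student can therefore ask the \emph{test} ``$b(S)\ge\theta$'', provided she has a set disjoint from $S$ whose $x$-sum is known to be $|S|-2\theta+1$. We call such a known sum an \emph{offset}. With $k$ known coordinates $x_i$ of each sign, all offsets of absolute value at most $k$ are available.

A \emph{coin} is a pair $\{i,j\}$ such that $x_j=-x_i$ on all survivors, and $x_i$ is a fair sign independent of the coordinates outside the pair. A coin of \emph{weight} $W$ consists of $W$ zero-sum pairs that carry one and the same independent fair sign. It can enter a test with any integer coefficient in $[-W,W]$.

\begin{lemma}\label{lem:heavy}
Given four independent fair signs, three fair majority queries, each on three of them with chosen signs, reveal two of them and the product of the other two. Hence, for $W$ a power of two, $W^2$ coins give a coin of weight $W$ by fair queries.
\end{lemma}

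\begin{proof}
Call the signs $a,b,c,d$. Ask $\sgn(a+b+c)$. After negating $a,b,c$ if necessary, the answer is $+$. Ask $\sgn(a-b+d)$. After exchanging $a,b$ and negating $d$ if necessary, the answer is again $+$. Now $a=+$, and $(b,c,d)$ is one of
\[
(+,+,+),\quad(-,+,-),\quad(+,-,+),\quad(-,+,+).
\]
The query $\sgn(b+c-d)$ separates the first two cases ($c=+$, $b=d$) from the last two ($d=+$, $b=-c$). So four coins of equal weight give one of twice that weight.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $\tau\in[0,1]$. With polylog many coins and fair queries the student obtains a bit $\rho=b_i$, belonging to one of these coins, whose mean is within $\eta$ of $\tau$. If $\tau=2^{-k}$ with $1\le k=O(\log N)$, the mean can be made exactly $\tau$.
\end{lemma}

\begin{proof}
For $\tau=2^{-k}$ take a coin $z$ of weight at least $k$ and coins $c_1,\dots,c_k$. Ask $\sgn((k-1)z+c_1+\dots+c_k)$. This query is fair by symmetry. Given the answer $\sigma$, the event $z\ne\sigma$ has probability $2^{-k}$. Its indicator is the $b$-value of a coordinate of the coin $z$.

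For general $\tau$, let $g$ be a symmetric integer variable and $z$ a new coin. The query $\sgn(2g+z)$ is fair, and afterwards the two coordinates of $z$ have $b$-means $(1\pm\Pr(g=0))/2$. So it suffices to bring $\Pr(g=0)$ within $\eta$ of $\pi=\max(|1-2\tau|,\eta)$. Choose $k\ge0$ with $2^k\pi\in(1/2,1]$.

Start from $G=0$ and put $\Delta=\Pr(G=0)-2^k\pi$. While $\Delta\ge\eta$, make two new bits $\rho,\rho'$ whose mean is the power of two $p\in(\Delta/4,\Delta/2]$, and add $\rho-\rho'$ to $G$. This keeps $G$ symmetric and lowers $\Delta$ by
\[
2p(1-p)\bigl[\Pr(G=0)-\Pr(G=1)\bigr]\in[\Delta/16,\Delta],
\]
because $\Pr(G=0)\ge1/2$ and $\Pr(G=1)\le1/4$. The process stops after $O(\log N)$ steps.

Now take new coins $c_0,\dots,c_k$ of sufficient weight and set
\[
g=G+W(kc_0+c_1+\dots+c_k),\qquad W=1+\max|G|.
\]
Then $\Pr(g=0)=2^{-k}\Pr(G=0)$, as required. All the weights are polylog.
\end{proof}

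The next lemma lets the student \emph{read} a sum with almost no loss, whatever its distribution.

\begin{lemma}\label{lem:read}
Let $X=b(S)$, and let $I$ be an interval of at most $N+1$ integers. Suppose that the offsets for the tests $X\ge v+1$ and $X+\rho\ge v+1$ are available for $v\in I$, where $\rho$ is one further bit. With polylog many queries and polylog many coins outside $S$, the student obtains $v\in I$ with the following properties.

(i) All survivors have $X=v$, except that candidates with $X\notin I$ may survive when $v$ is an endpoint of $I$.

(ii) The load of the survivors with $X=v$ is at most $1+N^{-2}$ times the old total load. The load of the candidates with $X\notin I$ grows by a factor at most $2N^5$.

(iii) Given $X=v$, the answers constrain only the coins that were used.
\end{lemma}

\begin{proof}
Let $B=\lceil5\log N\rceil$. Divide a row of $2^B$ slots among the values of $I$ in increasing order, giving to $v$ more than $(2^B-|I|)\Pr(X=v)$ slots. We halve the row $B$ times.

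If the midpoint lies between the values $v$ and $v+1$, ask whether $X\ge v+1$. If it lies among the slots of $v$, let $\tau$ be the fraction of the remaining slots of $v$ that lie above it. Make a new bit $\rho$ of mean $\tau\pm\eta$, and ask whether $X+\rho\ge v+1$. Keep the half indicated by the answer.

A value of $I$ that loses all its slots is refuted. Values above $I$ always answer yes, and values below $I$ always answer no. This proves (i).

The fair queries that make $\rho$ do not affect any of the loads. Since $\tau$ and $1-\tau$ are at least $2^{-B}$, each halving multiplies the mass per slot of a value by at most $1+2^B\eta$. So the first factor in (ii) is at most $(1-|I|2^{-B})^{-1}(1+2^B\eta)^B\le1+N^{-2}$, and the second is at most $2^B$. Finally, (iii) holds because every answer depends only on $X$ and the coins.
\end{proof}

Unless stated otherwise, $I$ contains all possible values of $X$.

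\section{Version space reduction in batches}
\label{sec:batch}

Lemma~\ref{lem:read} uses too many coins to be applied to every coordinate. In this section many queries share one set of biased bits.

We allow up to $N/2$ \emph{virtual} coins. These are imaginary pairs appended to the candidates, and each of them doubles $|\Sigma|$. The student fixes their true values and adds their contribution to the offset of each test, but she designs the tests as if these values were unknown.

\begin{proposition}\label{prop:finish}
Suppose that after $t$ queries $2^{t-N}|\Sigma|\le1+o(1)$, and that the student has a pivot, $\sqrt N$ known coordinates of each sign, and $N^{1-4\gamma}$ coins for the uniform measure on $\Sigma$. Suppose that the other coordinates have two partitions, one into polylog many classes and one into packets of polylog size. Suppose finally that the constraints on them are conditions on the vector of class sums and conditions on single packets.

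Then she can identify every candidate by query $N+1$, and all but $o(2^{N-t})$ candidates by query $N$.
\end{proposition}

Let $A=\lceil32\ln(1/\eta)\rceil$. A \emph{dial} is a family of independent bits that contains $A$ bits of mean $2^{-k}$ for each $1\le k\le\log(8/\eta)$. By Lemma~\ref{lem:bias} it costs polylog many coins.

\begin{lemma}\label{lem:dial}
Suppose that the current law of a dial has density in $[1/2,2]$ with respect to its original law. Let $X$ be a bounded integer variable independent of the dial. Then there are a threshold $\theta$ and a sum $G$ of at most $A$ dial bits with $|\Pr(X+G\ge\theta)-1/2|\le\eta$.
\end{lemma}

\begin{proof}
Choose $\theta$ with $\Pr(X\ge\theta)\le1/2<\Pr(X\ge\theta-1)$, and start from $G=0$. Put $\Delta=1/2-\Pr(X+G\ge\theta)$ and $a=\Pr(X+G=\theta-1)$. Since $G\ge0$, we always have $\Delta\le a$.

While $\Delta\ge\eta$, add to $G$ an unused bit of original mean $p\in(\Delta/(8a),\Delta/(4a)]$. Given $X$ and $G$, its current mean lies in $[p/4,4p]$. So $\Delta$ decreases by an amount in $[\Delta/32,\Delta]$, and at most $A$ steps occur.
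\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finish}]
Let $w=N^{1/50}$ and $h=w^{0.09}$.

\emph{Factorization.} Group the packets into blocks of between $w/2$ and $w$ coordinates, allowing one smaller block. Read the sum over every intersection of a block with a class. This fixes all class sums. Hence $\Sigma$ becomes a product, with one factor for each block.

By Lemma~\ref{lem:read}(iii), the coins spent in a reading form a further factor of polylog size. Here and below, whenever such spent factors reach a total of $w/2$ coordinates, we group them into a new block of size at most $w$.

\emph{Small factors.} Call a block \emph{active} if it has more than $2^{\sqrt w}$ possible configurations. A random subset sum separates two given configurations with probability at least $1/2$. So the configurations of an inactive block are all distinguished by some $\lceil2\sqrt w\,\rceil$ subset sums. Whenever a block is inactive, read these sums. The block is then known.

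\emph{Large factors.} Two configurations at Hamming distance $D$ have the same sum over a random subset with probability at most $D^{-1/2}$. At most $(w+1)^{w^{0.4}}$ configurations lie within distance $w^{0.4}$ of a given one. An active block therefore has a subset sum $X$ on which two independent uniform configurations agree with probability at most $2w^{-1/5}$. In particular,
\begin{equation}\label{eq:atom}
\max_v\Pr(X=v)\le2w^{-1/10}.
\end{equation}

\emph{Batches.} As long as there are $h$ active blocks, take $h$ of them, with sums $X_1,\dots,X_h$ that satisfy (\ref{eq:atom}), and make one dial. For $i=1,\dots,h$ ask the test $X_i+G_i\ge\theta_i$ supplied by Lemma~\ref{lem:dial}.

We check the hypotheses of that lemma by induction. The earlier tests of the batch involve only the dial and other blocks, so $X_i$ is still independent of the dial. By (\ref{eq:atom}), the probability of either answer given the dial varies by at most $2Aw^{-1/10}$, and its average is $1/2\pm\eta$. So each test multiplies the density of the dial by $1+O(Aw^{-1/10})$. Since $hAw^{-1/10}=o(1)$, the density stays in $[1/2,2]$.

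After the batch, read every bit of the dial. Each of the $h$ answers is now a condition on its own block, and $\Sigma$ is again a product.

\emph{Cost.} While the load is below $2$ the total number of queries is at most $N$, since $\Sigma$ is nonempty. So there are at most $N/h$ batches. Each coordinate enters at most one block, so there are $O(N/w)$ blocks. The numbers of readings and of coins used are therefore at most
\[
(N/h+N/\sqrt w)\cdot\text{polylog}=o(N^{1-4\gamma}).
\]
A reading multiplies the load by at most $1+N^{-2}$, and a batch test by at most $1+2\eta$. Thus the load remains at most $1+o(1)$.

\emph{The last coordinates.} When no further batch is possible, at most $hw$ coordinates are unknown, apart from unused coins. Let $W$ be a power of two of order $N^{0.1}$. Read these coordinates one by one, using coins of weight $W$ in place of ordinary coins. This takes $m\le N^{0.03}$ such coins, which are made from $mW^2$ ordinary ones. Then ask the value of every unused coin, which is a fair query. The survivors now differ only in the $m$ coins of weight $W$.

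Give these $m$ coins random coefficients in $\{1,\dots,W\}$. Two survivors get the same weighted sum with probability at most $1/W$. For some choice, then, the size $s$ of the largest level set satisfies $s(s-1)\le|\Sigma|^2/W$, so that $s\le1+|\Sigma|/\sqrt W$. The best threshold leaves at most $(|\Sigma|+s)/2$ survivors. For $|\Sigma|\ge2$ the new version space $\Sigma'$ obeys
\begin{equation}
|\Sigma'|-1\le\tfrac12\bigl(1+2W^{-1/2}\bigr)\bigl(|\Sigma|-1\bigr).
\end{equation}
Repeat this step. It can occur at most $m+1$ times, and $m=o(\sqrt W)$. Hence $|\Sigma|-1\le(1+o(1))2^{N-t'}$ at every time $t'$ of this last phase. At $t'=N+1$ the right side is less than $1$. All tests in this proof have size $O(N^{0.13})$, so their offsets are available.

For the second claim, let $t_1$ be the later of the start of the last phase and $N-\lfloor\frac13\log W\rfloor$. Then $t_1\le N$, and at that time $|\Sigma|\le(1+o(1))2^{N-t_1}<\sqrt W$. From then on $s=1$, so every split is as even as possible. At most $2\max(0,|\Sigma|-2^{N-t_1})=o(2^{N-t_1})$ of these candidates are unidentified after query $N$. Summing over the nodes of the decision tree, with $\sum2^{t-t_1}\le1$, proves the claim.
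\end{proof}

\section{Search for a pivot}
\label{sec:pivot}

We now start from no information. Let $\bm\xi(i)$ be the pattern whose first $i$ entries are $-1$ and whose other entries are $+1$. Let $q(i)$ be its overlap with $\bm T$, as in Ref.~\cite{Zhou}. Then $q(N)=-q(0)$ and $|q(i+1)-q(i)|=2$, so binary search finds a pivot in at most $\log N+2$ queries. These queries need not be nearly fair. We first shorten the search interval by nearly fair queries, and then finish the search in a different way.

\subsection{Shortening the interval}

Ask $\bm\xi(0)$, which is fair. By symmetry we may assume that $q(0)>0$. We maintain $l<r$ with $q(l)>0>q(r)$, starting from $l=0$ and $r=N$. A query at an index between them replaces one of the two. Let $\mathcal C$ be the event defined by the answers so far. We always have
\begin{equation}\label{eq:cell}
\PP(\mathcal C)\ge N^{-2}.
\end{equation}
To see this, extend $q$ by $q(i+N)=-q(i)$. Its law is invariant under shifts. The event $\mathcal C$ contains the event that $q(l-N+1),\dots,q(l)$ are all positive. After a shift, this event says that $q(0),\dots,q(N-1)$ is a positive path from $1$ to $1$. Such paths are counted by a Catalan number of order $2^NN^{-3/2}$.

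Next we claim that, if $r-l\ge\log^5N$, then
\begin{equation}\label{eq:jump}
\PP(q(i)=1\mid\mathcal C)=O(\log^{-2}N)\qquad(l\le i\le r).
\end{equation}
Let $H$ be the sum of the weights over the longer of the intervals $(l,i]$ and $(i,r]$, and let $k$ be its length. Given all other weights, $\mathcal C$ is a condition $H\ge\theta$, and $q(i)=1$ fixes a value $H=s$.

Put $s_0=3\sqrt{k\ln N}$. The values $s>s_0$ have total probability at most $N^{-4}$, which is negligible by (\ref{eq:cell}). For admissible $s\le2s_0$,
\[
\frac{\PP(H=s+2)}{\PP(H=s)}=\frac{k-s}{k+s+2}\ge1-\frac{5s_0}{k}.
\]
Summing over the next $\lfloor k/(10s_0)\rfloor$ values gives $\PP(H=s)\le(20s_0/k)\,\PP(H\ge s)$ for $s\le s_0$. This proves (\ref{eq:jump}).

As $i$ goes from $l$ to $r$, the probability $\PP(q(i)>0\mid\mathcal C)$ goes from $1$ to $0$. By (\ref{eq:jump}) it drops by $O(\log^{-2}N)$ at most in one step. So the student can query an index at which it is $1/2+O(\log^{-2}N)$. She repeats this until $r-l<\log^5N$. By (\ref{eq:cell}) this takes $O(\log N)$ queries, so the load is $1+o(1)$. From now on $l$, $r$ and $\mathcal C$ are fixed.

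\subsection{A reservoir of fair bits}

The queried indices cut the coordinates into $O(\log N)$ segments. The longest segment $Y$ is disjoint from $(l,r]$. Choose a \emph{reservoir} $U\subset Y$ of $N^{1-\gamma}$ coordinates, and put $y_j=-\xi_j(l)T_j$ for $j\in U$. For $l\le i\le r$, flipping $\bm\xi(i)$ on $S\subset U$ gives the overlap
\begin{equation}\label{eq:forms}
q(i)+2y(S).
\end{equation}

Let $\bm q=(q(l),\dots,q(r))$. It ranges over at most $(r-l)2^{r-l}$ paths with $q(l)>0>q(r)$. Define a measure on the pairs $(\bm q,\bm y)$, which we call the \emph{model}, by
\begin{equation}
\mu(\bm q,\bm y)=2^{-|U|}\bigl[\PP(\mathcal C,\bm q)+N^{-3}2^{-(r-l)}\bigr].
\end{equation}
In the model the reservoir bits are fair and independent, and they are independent of $\bm q$. By (\ref{eq:cell}) the model load is $1+o(1)$.

\begin{lemma}\label{lem:model}
For every event $E$ determined by $(\bm q,\bm y)$,
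\[
\PP(\mathcal C\cap E)\le N^3\mu(E),\qquad
\PP(\mathcal C\cap E)\le(1+o(1))\mu(E)+e^{-N^{\gamma/3}}.
\]
\end{lemma}

\begin{proof}
The path $\bm q$ determines the weights in $(l,r]$. Given any information about $Y$, it thus has probability at most $2^{-(r-l)}$. This proves the first bound.

For the second bound we may assume $|y(U)|\le N^{1/2-\gamma/4}$, by Hoeffding's inequality. Let $s$ be the sum of the weights in $Y$. Then
\[
\PP(\mathcal C,\bm q\mid\bm y)=\sum_s\PP(\mathcal C,\bm q\mid s)\,\PP(s\mid\bm y).
\]
For $|s|\le\sqrt{|Y|}\log N$, Stirling's formula gives $\PP(s\mid\bm y)=(1+o(1))\PP(s)$. The other terms add up to at most $2^{-(r-l)}e^{-\Omega(\log^2N)}$.
\end{proof}

We say that the student has a \emph{surplus} if the model load is at most $N^{-25}$. Section~\ref{sec:accum} shows that she can then afford ordinary binary searches.

\begin{proposition}\label{prop:pivot}
Let $m$ be polylog. After polylog many queries of the form (\ref{eq:forms}), which involve polylog many reservoir bits, one of the following holds. Either the student has a surplus, or the model load is at most $1+o(1)$ and she has a pivot $\bm\xi(i)$ and $m$ coins of the model.
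\end{proposition}

\subsection{Noisy probes}

The student first learns some overlaps almost surely, through queries to which she adds noise. She then certifies what she has learned.

Let $k$ be an even number of order $m\log^2N$. Set aside from the reservoir $k^2$ \emph{groups} of $k$ bits and $k^2$ \emph{pairs}, all disjoint. Consider the overlaps $X=q(i)$ for $l\le i\le r$, and $X=q(l)+2y(S)$ for each group or pair $S$. For each of them put $Z=\lfloor X/4\rfloor+1/2$. Let $v$ be the vector of all these $Z$, and let $V$ be the set of its possible values.

The vector $v$ determines the sign of each $q(i)$. It also determines the sum of each group and pair, because $2y(S)$ is a multiple of $4$. Call $v$ \emph{deficient} if fewer than $m+1$ groups or fewer than $m$ pairs have sum zero. By the Chernoff bound this has model probability at most $e^{-k}$.

Choose a polylog number $L$ larger than $k(m+1)$, $\log|V|$, every $|Z|$, and the number of overlaps considered. Let $n_1$, $n_2$, $n_3$ be the least even numbers with
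\[
n_1\ge L^{100},\qquad n_2\ge n_1^{7/4},\qquad n_3\ge n_2^{7/4}.
\]

A \emph{probe} of $X$ of size $n$ is the query $\sgn(X+2D)=\sgn(2Z+D)$, where $D$ is a sum of $n$ further reservoir bits. The last $n/2$ of these bits are always fresh, that is, never used before. If the answer is $\sigma$, they become a \emph{tilted set} of order $n$ and sign $\sigma$. A probe of size $n_3$ uses only fresh bits. A probe of size $n=n_a$, with $a\in\{1,2\}$, borrows $j\le n/2$ bits from one tilted set of order $n'=n_{a+1}$, and its other bits are fresh. No tilted set is used twice.

Put $\beta_n=\sqrt{2/(\pi n)}$. Let $f_v(j)$ be the model probability of the answer $+$, given $v$ and the earlier answers. In the Appendix we show that
\begin{align}
f_v(0)&=\tfrac12+\beta_nZ\bigl(1+O(L^2/n)\bigr),\label{eq:p0}\\
f_v(j)&=\tfrac12+\beta_n\bigl(Z+\tfrac12\sigma j\beta_{n'}\bigr)+O(n^{-3/4}),\label{eq:p1}\\
|f_v(j+1)-f_v(j)|&=O(n^{-11/8}),\label{eq:p2}
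\end{align}
where $\sigma$ is the sign of the borrowed set.

\begin{proof}[Proof of Proposition~\ref{prop:pivot}]
\emph{An auxiliary measure.} Give each $v$ its model mass, multiplied by $N^{30}$ if $v$ is deficient. For each two values $v\ne v'$ add a fictitious hypothesis of mass $N^{-3}|V|^{-2}$, which answers each probe with $+$ with probability $(f_v+f_{v'})/2$. Let $\mathcal L_v$ and $\mathcal L_{vv'}$ be the likelihoods of the probe answers so far.

Let $\Lambda$ be $2^t$ times the sum of mass times likelihood over all these hypotheses. Initially $\Lambda=1+o(1)$, and $\Lambda$ is always at least the model load. The student stops with a surplus if $\Lambda\le N^{-25}$.

A probe multiplies $\Lambda$ by $2\bar f$ or $2(1-\bar f)$. Here $\bar f$ is a convex combination of the $f_v$, whose coefficients do not depend on the choice of the probe. At $j=n/2$ the term containing $\sigma$ in (\ref{eq:p1}) has order $n^{-3/8}$, which is much larger than $L\beta_n$. So, if tilted sets of both signs are at hand, (\ref{eq:p2}) lets the student bring $\bar f$ within $O(n^{-11/8})$ of any target in $[\frac12-n^{-1/2},\frac12+n^{-1/2}]$.

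\emph{Tilted sets of prescribed sign.} To get order $n_3$ and sign $+$, probe $q(l)$ repeatedly until the answer is $+$. For this overlap $1/2\le Z\le L$. By (\ref{eq:p0}), each failure multiplies $\Lambda$ by at most $1-\beta_{n_3}/2$, and the one success multiplies it by $1+O(L\beta_{n_3})=1+O(n_1^{-3/2})$. For sign $-$ use $q(r)$.

Put $\delta=n_1^{-5/4}$. To get order $n_2$ and sign $\sigma$, repeat the following round until it succeeds. Make sets of order $n_3$ with both signs, and probe $q(l)$ with size $n_2$, aiming at probability $1/2+\delta$ for the answer $\sigma$. A failed round multiplies $\Lambda$ by at most $1-\delta$, and the successful round by at most $1+3\delta$.

\emph{Learning $v$.} Probe each of the overlaps $n_1^{1.1}$ times with size $n_1$. Before each probe make sets of order $n_2$ with both signs, and aim at $\bar f=1/2$. Each probe, together with its preparation, multiplies $\Lambda$ by at most $1+7\delta$. Since $Ln_1^{1.1}\delta=o(1)$, we have $\Lambda\le1+o(1)$ throughout. In each repetition loop a failure lowers $\Lambda$ by a factor $1-1/\text{polylog}$. So each loop ends, or gives a surplus, after polylog many rounds.

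For $a,b\in(0,1]$ we have $\sqrt{ab}\le\frac12(a+b)e^{-(a-b)^2/8}$. If $v\ne v'$, then by (\ref{eq:p1}) at least $n_1^{1.1}$ probes had $|f_v-f_{v'}|\ge\beta_{n_1}/2$. Hence
\begin{equation}
2^t\sqrt{\mathcal L_v\mathcal L_{v'}}\le2^t\mathcal L_{vv'}\,e^{-\Omega(L^{10})}\le2N^3|V|^2e^{-\Omega(L^{10})}\le e^{-L^2}.
\end{equation}
Let $v^*$ have the largest likelihood. All other values together have model load at most $e^{-L^2}$. After at most $L$ further queries their load is still at most $2^Le^{-L^2}\le N^{-30}$. If $v^*$ is deficient, its own model load is at most $2N^{-30}$, and there is a surplus. So assume that it is not deficient.

\emph{Certification.} Under $v^*$ there is an index $i$ with $q(i)>0>q(i+1)$, and hence $q(i)=1$. Take $m$ pairs $S$ that have sum zero under $v^*$. Then each of the $m+1$ overlaps $X=q(i)$ and $X=q(i)+2y(S)$ equals $1$ under $v^*$. Assign to each of them its own group of sum zero.

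Ask $\sgn(X+2y_j)$ for the successive bits $y_j$ of this group, until both answers have occurred. An answer $+$ implies $X\ge-1$, and an answer $-$ implies $X\le1$. So then $|X|=1$ for \emph{every} survivor. If the first $k/2+1$ answers are equal, then $v^*$ is refuted and there is a surplus.

Under $v^*$ the answers are the bits $y_j$, and the group is uniform among the strings of sum zero. By exchangeability, the probability of $a\ge1$ given equal signs followed by the opposite sign is
\[
\frac12\cdot\frac{k/2}{k-1}\prod_{c=1}^{a-1}\frac{k/2-c}{k-1-c}\le\frac{k}{k-1}\,2^{-a-1}.
\]
So the load of $v^*$ grows by a factor at most $(k/(k-1))^{m+1}=1+o(1)$ during the certification, which takes at most $L$ queries.

Now $\bm\xi(i)$ is a pivot. Each chosen pair has sum zero on all survivors, because $2y(S)\in\{0,\pm4\}$. Its two bits have always been flipped together, so the surviving model measure is invariant under their exchange. The pair is therefore a coin of the model.
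\end{proof}

\section{Coin accumulation}
\label{sec:accum}

Proposition~\ref{prop:finish} needs far more than polylog many coins. We next find a large set of coordinates that may be treated as fair signs, and on which the queries of Lemma~\ref{lem:heavy} can be asked.

\begin{proposition}\label{prop:work}
After a polylog number $t$ of queries the student has disjoint sets $R_1,\dots,R_4$, each of $N^{1-3\gamma}$ coordinates, with the following properties.

(i) For every $\bm e\in\{\pm1\}^4$ she has a pivot that equals $e_a$ on $R_a$, for $a=1,\dots,4$.

(ii) For every assignment $\bm z$ on $R=R_1\cup\dots\cup R_4$, we have $2^t\,\PP(\Sigma\mid\bm T_R=\bm z)\le1+o(1)$.

(iii) The coordinates fall into polylog many classes, on each of which all earlier patterns and these pivots are constant. Each $R_a$ lies in one class.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:pivot} with $m$ large enough for $\log^5N$ readings and $4\log N$ more coins. Suppose first that it gives a pivot and coins. Ask the values of $4\log N$ coins. This makes all offsets up to $4\log N$ in absolute value available.

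\emph{Growing the offsets.} Choose $i_*$ with $4^{i_*}$ of order $N^{1-2\gamma}$. For each level $i=1,\dots,i_*$ take $\log^4N$ disjoint sets of $4^i$ fresh reservoir bits. Call their configuration \emph{regular} if the following hold.

(a) Every set $S$ of level $i$ has $|x(S)|\le2^i\log N$.

(b) At every level $i$, at least $4\log N$ sums lie in $[2^i,2^{i+1}]$, and at least $4\log N$ lie in $[-2^{i+1},-2^i]$.

(c) At least four sets of level $i_*$ have $|x(S)|\le2^{i_*}/\log N$.

A single sum lies in either interval of (b) with probability $\Omega(1)$, and it satisfies the inequality in (c) with probability $\Omega(1/\log N)$. By the Chernoff and Hoeffding bounds, irregularity has model probability $e^{-\Omega(\log^2N)}$. Multiply the model by $N^{30}$ on the irregular configurations. The load of this measure is still at most $1+o(1)$.

Read the sums level by level under this measure. At level $i$, let the interval $I$ of Lemma~\ref{lem:read} consist of the values with $|x(S)|\le2^i\log N+2$. Offsets up to $2^{i+1}\log N$ suffice for this, and we claim that they are available. This is true for $i=1$. Suppose it is true for $i$, and level $i$ satisfies (b). Any integer of absolute value at most $2^{i+2}\log N$ can be brought to absolute value at most $2^{i+1}$ by subtracting sums of level $i$ one at a time. So the claim holds for $i+1$.

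Stop if a reading returns an endpoint of $I$, or if (b) or (c) is found to fail. The survivors whose last sum lies in $I$ are then all irregular, so their model load is at most $2N^{-30}$. The others have model load at most $N^5e^{-\Omega(\log^2N)}$ by Lemma~\ref{lem:read}(ii), because the last set was uniform in the model before its reading. So there is a surplus.

\emph{The regular case.} If no stop occurs, the true load is at most $1+o(1)$ by Lemma~\ref{lem:model}, since $t$ is polylog. Take four sets as in (c), and choose $R_a$ inside the $a$-th of them. Flip the pivot on any subfamily of the four sets, and also on an offset from the lower levels that cancels their sum. The overlap does not change. This gives (i), and (iii) is clear.

The four sets have known sums and have only been flipped as wholes. So on $\Sigma$ they are independent, and each is uniform given its sum $s$. With $k=4^{i_*}$ and $n=|R_a|$, any assignment on $R_a$ has conditional probability at most
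\[
\binom{k-n}{\lfloor(k-n)/2\rfloor}\Big/\binom{k}{(k+s)/2}=(1+o(1))2^{-n},
\]
since $n=o(k)$ and $s=o(\sqrt k)$. Bayes' rule gives (ii).

\emph{The surplus case.} Suppose that a surplus occurs, here or in Proposition~\ref{prop:pivot}. More than half of the reservoir is still fresh. Colour these coordinates cyclically with four colours. For each $\bm e$, run the ordinary prefix binary search from the pattern that equals $e_a$ on colour $a$ and $+1$ elsewhere. This gives sixteen pivots in at most $16(\log N+2)$ queries.

The prefixes used cut the coordinates into $O(\log N)$ segments. One segment contains at least $N^{1-3\gamma}$ coordinates of each colour. Choose $R_a$ of colour $a$ in this segment. Each pivot, negated if necessary, is as required in (i), and (iii) holds. The set $R$ was fresh when the surplus occurred. By the first bound of Lemma~\ref{lem:model}, the left side of (ii) is thus at most $(4N)^{16}N^3N^{-25}\le1$.
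\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Start from Proposition~\ref{prop:work}. On $\Sigma$, the answers to the next queries depend only on $\bm T_R$. We design these queries for the uniform measure on $\{\pm1\}^R$, whose load we start at $1$. By property (ii), the true load is at most $1+o(1)$ times the load of this measure.

Use half of each $R_a$ to form quadruples, with one coordinate from each of the four sets. By property (i), the student can ask the majority of any three members of a quadruple with any signs. Apply Lemma~\ref{lem:heavy} to every quadruple. It leaves two coordinates that form a single fair sign. They have $x$-sum zero for half of the sixteen pivots. So for some pivot, which we now fix, at least $N^{1-3\gamma}/5$ quadruples give a coin of the uniform measure.

These need not be coins for $\Sigma$, so we use them to make such coins. Ask the values of $\sqrt N$ of them, to obtain known coordinates of both signs. Form $M=4\lceil N^{1-4\gamma}\rceil$ disjoint pairs in the unused half of $R_1$, and let $K$ be the number of these pairs with sum zero. Multiply the uniform measure by $2^{\max(0,M/4-K)}$. Since $\binom Mj2^{-j}$ increases for $j\le M/4$, the mean of this factor is at most
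\[
1+M\binom{M}{M/4}2^{-M}=1+o(1).
\]

Read the $M$ pair sums under this measure. There are enough coins for this, and the load grows by a factor at most $(1+N^{-2})^M$. The two coordinates of each pair have had equal entries in every pattern. So each of the $K$ pairs with sum zero is a coin for the true version space. Append $\max(0,M/4-K)$ virtual coins. The factor just introduced pays for them exactly, so $2^{t-N}|\Sigma|\le1+o(1)$.

Let a packet consist of one of the $M$ pairs together with the quadruples used to read it. Every other quadruple, and every remaining coordinate, is a packet by itself. Remove the known coordinates and the new coins from the packets and classes. The answers obtained in Proposition~\ref{prop:work} are conditions on class sums, and each later answer is a condition on one packet.

Proposition~\ref{prop:finish} now applies and identifies the teacher by query $N+1$. Summing its bound $o(2^{N-t})$ over the nodes at which it is applied, for which $\sum2^{-t}\le1$, shows that only $o(2^N)$ teachers need the last query.
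\end{proof}

\section{Discussion}

For large odd $N$, the logarithmic excess of the deductive strategy of Ref.~\cite{Zhou} can be reduced to a single query. When $N\equiv1\pmod4$ this last query cannot be saved, because no second pattern bisects the version space. The observation in Ref.~\cite{Zhou} that $N$ queries are enough thus fails in the worst case for these sizes. It does hold, with our strategy, for almost all teachers as $N\to\infty$.

For large $N\equiv3\pmod4$ we have shown only that $Q(N)\in\{N,N+1\}$. A fair second query exists for such $N$, and we do not know whether fair queries can be continued to the end. We have not treated even $N$, where a convention for ties is needed.

The size beyond which our estimates hold is very large, and the strategy enumerates the configurations of blocks of $N^{1/50}$ weights. It remains open whether $N+1$ queries suffice for every odd $N$, and whether they can be designed in polynomial time.

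\appendix

\section{Derivation of Eqs.~(\ref{eq:p0})--(\ref{eq:p2})}

All probabilities are in the model, given $v$ and the earlier answers. Along with the three equations we prove the following property, for the orders $n_3$ and $n_2$ in turn.

(T) An unused tilted set of order $n$ and sign $\sigma$ has a density $\psi\le3$ with respect to the uniform law, which depends only on its sum. Each of its bits has mean $\sigma\beta_n(1+O(n^{-1/3}))$.

Each tilted set is used at most once. So, given $v$, its law is affected only by the probe that made it and by the probe from which that one borrowed.

\emph{Fresh bits.} Call a bit of a probe \emph{decisive} if the other $n-1$ bits have sum $-2Z$. For sums of $n$ or $n-1$ fair signs, each admissible value of size $O(L)$ has probability $\beta_n(1+O(L^2/n))$. Together with the symmetry of $D$, this gives (\ref{eq:p0}). It also shows that, when all bits are uniform, each bit $y$ satisfies
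\begin{equation}\label{eq:infl}
\EE\bigl[y\,\bm1(2Z+D>0)\bigr]=\tfrac12\Pr(y\text{ is decisive})=\tfrac12\beta_n\bigl(1+O(L^2/n)\bigr).
\end{equation}

\emph{Borrowed bits.} Suppose that $j$ bits come from a tilted set of order $n'$ that satisfies (T), and let $\kappa$ be their common mean. Their joint density is a function of their sum $d$, namely
\[
g_j(d)=\EE\,\psi(d+D'),
\]
where $D'$ is a sum of $n'/2-j$ fair signs. The first difference of the law of $D'$ has $\ell^1$ norm $O(n'^{-1/2})$, by unimodality. Its second difference has $\ell^1$ norm $O(1/n')$, as one sees by writing $D'$ as a sum of two independent halves. The first and second differences of $g_j$ are therefore bounded pointwise by $O(n'^{-1/2})$ and $O(1/n')$.

Hence $g_j$ differs from an affine function of $d$ by $O((1+d^2)/n')$. Under the uniform law, the orthogonal projection of $g_j$ onto the affine functions is $1+\kappa d$. It follows that
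\begin{equation}\label{eq:lin}
\|g_j-1-\kappa d\|_2=O(n/n')=O(n^{-3/4}),\qquad\|g_j-1\|_2=O(n^{-3/8}).
\end{equation}
By (\ref{eq:infl}) and (\ref{eq:lin}),
\[
f_v(j)=f_v(0)+\tfrac12j\kappa\beta_n\bigl(1+O(L^2/n)\bigr)+O(n^{-3/4}).
\]
Inserting (\ref{eq:p0}) and the value of $\kappa$ from (T) gives (\ref{eq:p1}).

Replacing one fresh bit $y$ by a borrowed bit changes the density by
\[
g_{j+1}(d+y)-g_j(d)=\tfrac y2\bigl[g_{j+1}(d+1)-g_{j+1}(d-1)\bigr].
\]
The bracket is $O(n'^{-1/2})$ and does not depend on $y$. The contributions of $y=\pm1$ to $f_v(j+1)-f_v(j)$ cancel unless $y$ is decisive, which has uniform probability $O(n^{-1/2})$. The difference is thus $O((nn')^{-1/2})$, which is (\ref{eq:p2}).

\emph{The new tilted set.} Each answer has probability $1/2+O(n^{-3/8})$. So by Bayes' rule the last $n/2$ bits acquire a density at most $3$, which depends only on their sum.

Let $y$ be one of these bits. Given the borrowed bits, $y$ is decisive with probability $O(n^{-1/2})$. By (\ref{eq:infl}) and the second bound in (\ref{eq:lin}), it is therefore decisive with overall probability $\beta_n(1+O(n^{-3/8}))$. Its mean after the answer $\sigma$ is
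\[
\frac{\sigma\Pr(y\text{ is decisive})}{2\Pr(\text{answer}=\sigma)}=\sigma\beta_n\bigl(1+O(n^{-3/8})\bigr).
\]
This proves (T). The argument includes the case $j=0$, which starts the induction at order $n_3$.

\begin{thebibliography}{99}
\bibitem{Gyorgyi} G. Gy\"orgyi, Phys. Rev. A \textbf{41}, 7097 (1990).
\bibitem{Sompolinsky} H. Sompolinsky, N. Tishby, and H. S. Seung, Phys. Rev. Lett. \textbf{65}, 1683 (1990).
\bibitem{Kinzel} W. Kinzel and P. Ruj\'an, Europhys. Lett. \textbf{13}, 473 (1990).
\bibitem{Seung} H. S. Seung, M. Opper, and H. Sompolinsky, \emph{Query by committee}, in Proc. COLT (1992).
\bibitem{Cui} H. Cui, L. Saglietti, and L. Zdeborov\'a, \emph{Large deviations for the perceptron model and consequences for active learning}, arXiv:1912.03927.
\bibitem{Hunziker} M. Hunziker, D. A. Meyer, J. Park, J. Pommersheim, and M. Rothstein, \emph{The geometry of quantum learning}, arXiv:quant-ph/0309059.
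\bibitem{Zhou} H.-J. Zhou, \emph{Active online learning in the binary perceptron problem}, arXiv:1902.08043.
\bibitem{Uehara} R. Uehara, K. Tsuchida, and I. Wegener, \emph{Optimal attribute-efficient learning of disjunction, parity, and threshold functions}, ECCC report TR96-061 (1996).
\bibitem{Abasi} H. Abasi, A. Z. Abdi, and N. H. Bshouty, \emph{Learning Boolean halfspaces with small weights from membership queries}, arXiv:1405.1535.
\bibitem{Nowak} R. D. Nowak, \emph{The geometry of generalized binary search}, arXiv:0910.4397.
\bibitem{Tran} T.-K. Tran, D. McMorrow, and J. Scarlett, \emph{Group testing with selectable thresholds}, arXiv:2607.14448.
\bibitem{Dagan} Y. Dagan, Y. Filmus, A. Gabizon, and S. Moran, \emph{Twenty (simple) questions}, arXiv:1611.01655.
\bibitem{Knuth} D. E. Knuth, IEEE Trans. Inf. Theory \textbf{32}, 51 (1986).
\bibitem{vN} J. von Neumann, Natl. Bur. Stand. Appl. Math. Ser. \textbf{12}, 36 (1951).
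\bibitem{Berlekamp} E. R. Berlekamp, in \emph{Error Correcting Codes}, edited by H. B. Mann (Wiley, 1968), p. 61.
\bibitem{GM} E. N. Gilbert and E. F. Moore, Bell Syst. Tech. J. \textbf{38}, 933 (1959).
\bibitem{Horstein} M. Horstein, IEEE Trans. Inf. Theory \textbf{9}, 136 (1963).
\bibitem{Bhatt} A. Bhattacharyya, Bull. Calcutta Math. Soc. \textbf{35}, 99 (1943).
\end{thebibliography}

\end{document}
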